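# Optimal High-Dimensional Bayesian Optimization on a Linear Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

In high dimension, Bayesian optimization is often run with a budget comparable to the number of variables. Standard regret bounds fix the dimension, so they do not tell us what such a budget can achieve, or whether local methods waste part of it. We answer both questions for the RBF kernel on $\mathbb R^d$ and for analytic dot-product kernels on the unit ball, when evaluations are exact or their noise tends to zero. The best expected value that any adaptive algorithm can find with $\tau d$ evaluations is $(V(\tau)+o(1))\sqrt d$, where $V$ is given by an explicit one-dimensional variational problem. The upper bound holds even for algorithms that take arbitrary linear measurements of the objective, and a local method that uses only function values attains it. We also find the exact values for batched algorithms and for first-order methods. For the RBF kernel, $V(\tau)=\sqrt\tau$ precisely when $\tau\le1$, and $V(\tau)=2-(2+o(1))/\tau$ as $\tau\to\infty$. To approach the limit $2\sqrt d$, methods that spend $d+1$ evaluations per step need asymptotically twice the optimal budget.

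## 1 Introduction

Bayesian optimization (BO) places a Gaussian process (GP) prior on an expensive objective and uses the posterior to choose evaluations. Given a prior and a budget, the optimal policy solves a dynamic program [1, 2]. This program is generally intractable, and its value is rarely known.

Most theory instead bounds regret as the budget $T$ grows in a fixed dimension $d$ [3, 4, 5]. Many applications have hundreds of variables and only a few evaluations per variable [6, 7]. Local methods such as TuRBO [6] and GIBO [8] are popular there. Wu et al. [9] asked how good the solutions of local BO are when the objective is a GP sample path. Their experiments show that these solutions are far better than those of GP-UCB or random search. Their theorems concern convergence to stationary points and leave the value of the solution open.

This leads to our question: *what is the best value that any algorithm can find with $\tau d$ evaluations, and can a local method find it?*

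We determine this value to leading order. The gain of an arbitrary algorithm is controlled by how quickly it reduces the posterior variance of the gradient at the point it eventually returns. Each query reduces this variance in only one direction, so a direction can be refreshed, on average, only once every $d$ queries. This delay determines the answer.

**Contributions.** (1) We determine the Bayes-optimal value $V(\tau)\sqrt d$ for every $\tau>0$, with no stability or span assumption on the algorithm. (2) We give a simple local algorithm that attains it from function values alone. (3) We determine the optimal value with $J$ batches, and in particular with $J$ gradient calls. (4) For the RBF kernel, we locate a transition at $T=d$ and find the optimal convergence rates in $\tau$ and $J$ with their constants.

## 2 Preliminaries and Motivation

We begin with the priors and the query model. An example then shows why the order of queries and moves matters, and we close with earlier work.

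### 2.1 Gaussian Processes

Let $f\sim\mathcal{GP}(0,k)$, and let $\mathcal H$ be the reproducing kernel Hilbert space (RKHS) of $k$. To each prior we attach an interval $\mathcal Q$ and an increasing function $w$ on $\mathcal Q$.

**Assumption 2.1.** One of the following holds.

* **(D)** The domain is the closed unit ball of $\mathbb R^d$, and $k(x,y)=\xi(\langle x,y\rangle)$. Here $\xi(t)=\sum_{p\ge0}\xi_pt^p$ has nonnegative coefficients, is not affine, and has radius of convergence larger than one. We set $\mathcal Q=[0,1]$ and $w=\xi'$.
* **(RBF)** The domain is $\mathbb R^d$, and $k(x,y)=e^{-\|x-y\|^2/2}$. We set $\mathcal Q=(-\infty,0]$ and $w(q)=e^q$.

The function $\xi$ does not depend on $d$. Under (RBF) the length-scale can be absorbed by rescaling the domain.

The two cases are related. If $f$ has the RBF prior, then for any $x_0\in\mathbb R^d$ and $\rho>0$,
$$\tilde f(u)=e^{-\rho^2(1-\|u\|^2)/2}f(x_0+\rho u),\qquad \|u\|\le1, \tag{1}$$
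satisfies (D) with $\xi_\rho(t)=e^{\rho^2(t-1)}$. The same formula defines an isometry between the two RKHSs, whose elements are analytic.

### 2.2 Problem setting

An algorithm makes $T$ queries and returns a point $X$. It may be randomized, and it aims to maximize $\mathbb Ef(X)$. A *value query* returns $f(x)$ at a chosen point. A *linear query* returns the Gaussian variable associated with a chosen bounded linear functional on $\mathcal H$. Values and directional derivatives are linear queries. Each answer carries independent $\mathcal N(0,\sigma^2)$ noise, where $\sigma=\sigma_d\ge0$.

A *sequential* algorithm sees each answer before choosing the next query. A *batched* algorithm makes $J$ batches of $n$ queries and sees answers only between batches. We write $\mathrm{OPT}_d(T)$ and $\mathrm{OPT}_d(J,n)$ for the suprema of $\mathbb Ef(X)$ in the two models.

A noiseless algorithm can simulate noise, so upper bounds need only be proved for $\sigma=0$. Orthonormalizing the representers of the queries then gives the following object.

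**Definition 2.2.** A *transcript* consists of a filtration $(\mathcal F_t)_{t=0}^T$ and pairs $(\phi_t,z_t)_{t=1}^T$ such that:

* $\phi_t\in\mathcal H$ is $\mathcal F_{t-1}$-measurable, and the nonzero $\phi_t$ are orthonormal;
* $z_t\sim\mathcal N(0,1)$ is $\mathcal F_t$-measurable and independent of $\mathcal F_{t-1}$.

In a batched transcript, each $\phi_t$ is measurable at the start of its batch.

The algorithm's randomness belongs to $\mathcal F_0$. A redundant query is recorded as $\phi_t=0$ with a dummy $z_t$. By Gaussian conditioning, applied one query at a time [10], the posterior of $f$ is a GP with mean and covariance
$$\mu_T=\sum_{t\le T}z_t\phi_t,\qquad k(x,y)-\sum_{t\le T}\phi_t(x)\phi_t(y).$$
Writing $\bar k=\sup_xk(x,x)$, we obtain
$$\mathbb E\big(f(X)-\mu_T(X)\big)^2\le\bar k,\qquad \mathbb E\,\mu_T(X)^2\le\bar kT. \tag{2}$$
Query $t$ lowers the trace of the posterior covariance of $\nabla f(x)$ by $\|\nabla\phi_t(x)\|^2$. This trace is the acquisition function of GIBO [8].

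### 2.3 Motivating example: Spending $d$ evaluations

Take the RBF prior. We can use about $d$ evaluations to measure one gradient, whose norm is about $\sqrt d$, and then move a distance $h$ along it. The expected value is about $he^{-h^2/2}\sqrt d$, which is at most $\sqrt{d/e}$.

A heuristic calculation suggests a better plan. At height $y$, measure only $m\ll y^2$ partial derivatives, in coordinates not yet used, and move at once. The height becomes about $e^{-h^2/2}(y+h\sqrt m)$, or about $y+m/(2y)$ for the best $h$. So $y^2$ grows by one per evaluation, and $d$ evaluations give $\sqrt d$.

After that, no coordinate is unused. Measuring a partial derivative again reveals only its change since the previous measurement. Our main theorem accounts for this exactly.

### 2.4 Related work

**Bayesian optimization.** Upper bounds on regret under the prior go back to Srinivas et al. [3] and were sharpened by Iwazaki [5]. Scarlett [4] proved nearly matching bounds in one dimension. Wüthrich et al. [11] give guarantees for variants of expected improvement and UCB when the domain is too large to explore. Müller et al. [8] introduced the gradient trace criterion, and Wu et al. [9] proved that GIBO with $d+1$ exact evaluations per step converges to a stationary point. To our knowledge, the Bayes-optimal value at a budget proportional to $d$ has not been determined before.

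**Spin glasses.** On the sphere, a field of type (D) is a mixed spherical spin glass. Subag [12] introduced ascent by orthogonal increments. Montanari [13] and El Alaoui, Montanari and Sellke [14] developed incremental message passing, which builds its steps from increments of the gradient. Our algorithm is a cyclic block version of these methods, and with one block it is essentially the spherical form of incremental message passing. When $\xi'(0)=0$, the algorithms of [12, 14] approach $\sqrt d\int_0^1\sqrt{\xi''}$. Huang and Sellke [15] proved, for even models, that suitably Lipschitz algorithms cannot pass this threshold. That barrier does not depend on the budget. Ours does, and it applies to all algorithms.

**Average-case optimization.** Benning and Döring [16] show that a fixed gradient span algorithm makes asymptotically deterministic progress on isotropic Gaussian fields. For our priors we identify the best possible progress, without the span restriction. Optimal first-order methods are known for random quadratics [17] and for some estimation problems [18]. Matrix–vector query lower bounds for eigenvector problems appear in [19]. Our proof also uses correlation rounding, an idea from [20, 21].

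## 3 Cyclic Innovation Ascent

### 3.1 Algorithm

Algorithm 1 cycles through $K$ groups of coordinates. On each visit it measures the partial derivatives in one group and moves along their change since the last visit. We state it under (D). Under (RBF), it is run on the function $\tilde f$ in (1).

> **Algorithm 1: Cyclic Innovation Ascent**
>
> **Input:** integers $K,J,m$ with $Km<d$ and $m>J$; a schedule $0<q_0<\dots<q_J<1$; a step $0<h\le1-\sqrt{q_J}$.
>
> 1. Choose disjoint sets $S_1,\dots,S_K\subset\{1,\dots,d-1\}$ of size $m$, and put $S_{j+K}=S_j$. Set $c_0=\sqrt{q_0}\,e_d$, and $g_j=0$ for $j\le0$.
> 2. For $j=1,\dots,J$:
>    * Evaluate $f$ at $c_{j-1}$ and at $c_{j-1}+he_i$ for $i\in S_j$. Let $g_j$ be the vector of forward difference quotients, with zeros outside $S_j$.
>    * Let $P_j$ project onto the vectors supported on $S_j$ and orthogonal to $u_1,\dots,u_{j-1}$.
>    * Set $\zeta_j=P_j(g_j-g_{j-K})$ and $u_j=\zeta_j/\|\zeta_j\|$. If $\zeta_j=0$, use any unit vector in the range of $P_j$.
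>    * Set $c_j=c_{j-1}+\sqrt{q_j-q_{j-1}}\,u_j$.
> 3. Return $c_J$.

The algorithm makes $J$ batches of $m+1$ value queries. Its increments are orthogonal, so $\langle c_i,c_j\rangle=q_{\min(i,j)}$. No kernel matrix is inverted. With exact derivatives, $\zeta_j$ is already independent of the earlier innovations once $P_j$ is given.

### 3.2 Theoretical Guarantees

For a nondecreasing sequence $q_0,\dots,q_J$ in $\mathcal Q$, write $w_j=w(q_j)$, with $w_j=0$ for $j<0$. Define
$$U_{K,J}=\sup_{q_0\le\dots\le q_J}\ \sum_{j=1}^J\sqrt{\frac{(q_j-q_{j-1})(w_{j-1}-w_{j-K-1})}{K}}. \tag{3}$$
For a nondecreasing, absolutely continuous $q:[0,\tau]\to\mathcal Q$, write $W(s)=w(q(s))$, with $W(s)=0$ for $s<0$. Define
$$V(\tau)=\sup_q\int_0^\tau\sqrt{q'(s)\,\big(W(s)-W(s-1)\big)}\;ds. \tag{4}$$
The substitution $t\mapsto\rho^2(t-1)$ shows that under (RBF), both quantities are the suprema over $\rho$ of their counterparts for $\xi_\rho$.

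Limits below are taken as $d\to\infty$, with $\tau$, $K$ and $J$ fixed. We first compute the value of the algorithm.

**Theorem 3.1.** *Assume (D) and fix a schedule. If $m/d\to1/K$, $h\to0$ and $\sigma/h\to0$, then $f(c_J)/\sqrt d$ converges in $L^1$ to the sum in (3) for that schedule.*

The converse is the main step. It holds at every noise level.

**Theorem 3.2.** *Under Assumption 2.1, consider any sequence of algorithms that make linear queries.*

1. *If they are sequential and $T/d\to\tau$, then $\mathbb E\big(f(X)/\sqrt d-V(\tau)\big)_+\to0$.*
2. *If they make $J$ batches of size $n=O(d)$ and $\min(n,d)/d\to1/K$, then $\mathbb E\big(f(X)/\sqrt d-U_{K,J}\big)_+\to0$.*

In particular, the probability of exceeding these values by a fixed multiple of $\sqrt d$ tends to zero. The two theorems give our main result.

**Theorem 3.3.** *Let Assumption 2.1 hold and let $\sigma_d\to0$. In the two regimes of Theorem 3.2, respectively,*
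$$\frac{\mathrm{OPT}_d(T)}{\sqrt d}\to V(\tau),\qquad \frac{\mathrm{OPT}_d(J,n)}{\sqrt d}\to U_{K,J}.$$
*The limits are the same for value queries and for linear queries. Moreover, the best expected value after $J$ calls to the exact oracle $x\mapsto(f(x),\nabla f(x))$ is $(U_{1,J}+o(1))\sqrt d$.*

Thus arbitrary linear measurements are worth no more than function values, to leading order. Also, $J$ batches of $100d$ queries are worth no more than $J$ gradients.

**Comparison to global BO.** Theorem 3.2 covers every acquisition function, any amount of lookahead, and unlimited computation. At a linear budget, none of these improves on a well-tuned Algorithm 1 by a fixed multiple of $\sqrt d$.

## 4 Examples

We evaluate the formulas for two priors. Appendix D contains the calculations for the first.

### 4.1 The RBF kernel

**Corollary 4.1.** *Assume (RBF) and $\sigma_d\to0$.*

1. *$V(\tau)=\sqrt\tau$ for $\tau\le1$, and $V(\tau)<\sqrt\tau$ for $\tau>1$. Moreover, $\mathrm{OPT}_d(T)\sim\sqrt T$ whenever $T\to\infty$ with $T\le d$.*
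2. *As $\tau\to\infty$ and $J\to\infty$,*
$$V(\tau)=2-\frac{2+o(1)}{\tau},\qquad U_{1,J}=2-\frac{4+o(1)}{J}.$$

Let $d\to\infty$ and then $\varepsilon\to0$. To reach $(2-\varepsilon)\sqrt d$, a budget of $(2+o(1))d/\varepsilon$ evaluations is necessary and sufficient. Every method that uses batches of $d+1$ evaluations needs at least $(4+o(1))d/\varepsilon$. This includes the version of GIBO for which [9] proves convergence with exact evaluations.

A single batch has value $U_{K,1}=\sup_{q\le0}\sqrt{-qe^q/K}=1/\sqrt{eK}$. Hence at budget $d/K$, adaptivity raises the optimal value by a factor of exactly $\sqrt e$.

### 4.2 A random quadratic form

Let $\xi(t)=t^2$, so that $f(x)=x^\top Ax$ for a Gaussian orthogonal matrix $A$. Put $a_0^2=q_0$ and $a_j^2=q_j-q_{j-1}$. The top eigenvalue of the path on $J+1$ vertices gives
$$U_{1,J}=\sqrt2\max_{\|a\|\le1}\sum_{j=1}^Ja_ja_{j-1}=\sqrt2\cos\frac{\pi}{J+2}.$$
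This is the familiar value of the Lanczos method, which provides a check on (3). On the other hand,
$$V(1)=\sup_q\int_0^1\sqrt{(q^2)'}=1=U_{1,2}.$$
So $d$ sequential scalar evaluations achieve as much as two matrix–vector products.

## 5 Discussion

At a budget proportional to the dimension, the dynamic program of BO reduces, for these priors, to the choice of one increasing function. The gradient trace used by local BO also governs the converse: it limits the progress of every algorithm, whether or not that algorithm estimates gradients.

**Limitations.** The results identify only the leading term as $d\to\infty$, and the optimal schedule depends on the kernel and the budget. At a fixed noise level $\sigma>0$, Theorem 3.2 remains valid, but we prove that it is tight only in the limit $\sigma\to0$. We do not cover Matérn kernels or box constraints.

**Future work.** Three problems remain: (i) the exact value at a fixed noise level; (ii) the corresponding formula for Matérn priors; (iii) whether expected improvement or the knowledge gradient attains $V(\tau)$.

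# Appendix

Case (D) is assumed unless stated otherwise, and $C$ denotes a constant that depends only on $\xi$. Norms of functions are RKHS norms, norms of matrices are operator norms, and norms of coefficient tensors are Euclidean. Differentiating the kernel gives
$$\operatorname{Cov}\big(\partial_af(x),\partial_{a'}f(y)\big)=\xi'(\langle x,y\rangle)\langle a,a'\rangle+\xi''(\langle x,y\rangle)\langle a,y\rangle\langle a',x\rangle. \tag{5}$$
By Bessel's inequality, every transcript therefore satisfies, for all $x$ in the ball,
$$\sum_t\phi_t(x)^2\le\xi(1),\qquad \sum_t\nabla\phi_t(x)\nabla\phi_t(x)^\top\preceq w(\|x\|^2)\,I+\xi''(1)\,xx^\top. \tag{6}$$

## A Supporting Lemmas

The first lemma says that a function of unit norm can vary appreciably in only a few directions.

**Lemma A.1.** *For each $\phi\in\mathcal H$ there is a matrix $H_\phi\succeq0$, continuous in $\phi$, with $\operatorname{Tr}H_\phi\le\|\phi\|^2$ and*
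$$|\phi(x)-\phi(y)|^2+\|\nabla\phi(x)-\nabla\phi(y)\|^2\le C\,(x-y)^\top H_\phi(x-y)$$
*for all $x,y$ in the ball. In particular, $\nabla\phi$ is $C\|\phi\|$-Lipschitz.*

*Proof.* Write $\phi(x)=\sum_p\sqrt{\xi_p}\langle A_p,x^{\otimes p}\rangle$, where the tensors $A_p$ are symmetric and $\sum_p\|A_p\|^2=\|\phi\|^2$. Let $A_p[u]$ denote contraction with $u$ in one index, and define
$$u^\top H_\phi u=\sum_{p\ge1}\|A_p[u]\|^2.$$
Then $\operatorname{Tr}H_\phi=\sum_{p\ge1}\|A_p\|^2$. Put $u=x-y$ and replace the factors $x$ by $y$ one at a time. The degree-$p$ term changes by at most $p\sqrt{\xi_p}\|A_p[u]\|$, and its gradient by at most $p(p-1)\sqrt{\xi_p}\|A_p[u]\|$. Sum over $p$ by Cauchy–Schwarz, using $\sum_pp^4\xi_p<\infty$. ∎

The next lemma is a filtration version of correlation rounding [20, 21].

**Lemma A.2.** *Let $X$ be a random point of the unit ball, let $\mathcal A_0\subset\dots\subset\mathcal A_N$ be $\sigma$-algebras, and let $\eta>0$. On an extension of the probability space there are nested $\sigma$-algebras $\mathcal G_l$, each generated by $\mathcal A_l$ and at most $\eta^{-2}$ signs, such that*
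$$\mathbb E\,\|\operatorname{Cov}(X\mid\mathcal G_l)\|\le\eta\qquad\text{for all }l.$$

*Proof.* Suppose that $\lambda=\|\operatorname{Cov}(X\mid\mathcal G)\|$ has mean larger than $\eta$. Let $v$ be a $\mathcal G$-measurable top unit eigenvector. Using fresh randomness, draw a sign $Y$ whose conditional mean, given $X$ and everything else constructed so far, is $\langle v,X\rangle$. Then
$$\operatorname{Cov}\big(\mathbb E[\langle v,X\rangle\mid\mathcal G,Y],\,Y\mid\mathcal G\big)=\operatorname{Cov}(\langle v,X\rangle,Y\mid\mathcal G)=\lambda.$$
Since $\operatorname{Var}(Y\mid\mathcal G)\le1$, adjoining $Y$ raises the potential $\mathbb E\|\mathbb E[X\mid\mathcal G]\|^2$ by at least $\mathbb E\lambda^2>\eta^2$.

For $l=0,\dots,N$ in turn, adjoin $\mathcal A_l$, and then adjoin signs until the required bound holds. The potential never decreases and lies in $[0,1]$, so at most $\eta^{-2}$ signs are used in total. ∎

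**Lemma A.3.** *In a transcript, let $B=\{s+1,\dots,s'\}$ and $Z=\sum_{t\in B}z_t\phi_t$. If $c$ is an $\mathcal F_s$-measurable point of the ball, then*
$$\mathbb EZ(c)^2\le C,\qquad \mathbb E\Big(\|\nabla Z(c)\|^2-\sum_{t\in B}\|\nabla\phi_t(c)\|^2\Big)^2\le CT\log^2(2T).$$

*Proof.* The first bound follows from martingale orthogonality and (6).

Let $\Gamma$ be the Gram matrix of $(\nabla\phi_t(c))_{t\in B}$. By (6), $\|\Gamma\|\le C$. Let $L$ be its strictly lower triangular part. The standard dyadic decomposition writes $L$ as a sum of at most $\lceil\log_2T\rceil$ matrices, each made of submatrices of $\Gamma$ on disjoint rows and disjoint columns. Hence $\|L\|\le C\log(2T)$ surely.

The expression in parentheses equals
$$\sum_{t\in B}(z_t^2-1)\Gamma_{tt}+2\sum_{t\in B}z_t(Lz)_t.$$
Both $\Gamma_{tt}$ and $(Lz)_t$ are $\mathcal F_{t-1}$-measurable. The two terms therefore have second moments at most $CT$ and $4\mathbb E\|Lz\|^2\le CT\log^2(2T)$. ∎

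The following rank bound produces the delay in (3) and (4).

**Lemma A.4.** *Split vectors $b_1,\dots,b_T\in\mathbb R^d$ into $J$ consecutive groups, each spanning at most $r$ dimensions, where $rK\ge d$. Let $\Sigma_j$ be the sum of $b_tb_t^\top$ over the first $j$ groups. Suppose that $\Sigma_j\preceq\theta_jI+R_j$ for all $j$, with $\theta_j\ge0$ and $R_j\succeq0$. Then*
$$\operatorname{Tr}\Sigma_j\le r\sum_{i=\max(1,j-K+1)}^j\theta_i+\sum_{i=1}^J\operatorname{Tr}R_i.$$

*Proof.* Let $i_0=\max(1,j-K+1)$. Choose subspaces $\{0\}=E_{j+1}\subset E_j\subset\dots\subset E_{i_0}$ such that $E_i$ contains groups $i,\dots,j$ and has dimension $\min(d,(j-i+1)r)$. Either $i_0=1$ or $E_{i_0}=\mathbb R^d$, so $E_{i_0}$ contains the range of $\Sigma_j$.

The projection $\Pi_i$ onto $E_i\cap E_{i+1}^\perp$ has rank at most $r$ and annihilates groups $i+1,\dots,j$. Thus
$$\operatorname{Tr}\Sigma_j=\sum_{i=i_0}^j\operatorname{Tr}(\Pi_i\Sigma_i)\le\sum_{i=i_0}^j(r\theta_i+\operatorname{Tr}R_i).\qquad∎$$

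**Lemma A.5.** *Let $0\le q_0\le\dots\le q_J\le1$ and $0=G_0\le\dots\le G_J$. If $\varepsilon\ge0$ and $G_j\le\frac1K\sum_{i=j-K}^{j-1}w_i+\varepsilon$ for all $j$, then*
$$\sum_{j=1}^J\sqrt{(q_j-q_{j-1})(G_j-G_{j-1})}\le U_{K,J}+\sqrt\varepsilon.$$

*Proof.* Write $G_j=(G_j-\varepsilon)_++\min(G_j,\varepsilon)$. By subadditivity of the square root and Cauchy–Schwarz, the second part contributes at most $\sqrt\varepsilon$. So we may assume $\varepsilon=0$.

Consider the polygonal path through the points $(q_j,G_j)$, and call the left side its score. Subdividing a segment leaves the score unchanged. Replacing consecutive segments by their chord does not lower it, by Cauchy–Schwarz.

We choose new points on this path. Set $\hat q_0=q_0$ and $\hat G_0=0$. For $j\ge1$, set
$$\hat G_j=\frac1K\sum_{i=j-K}^{j-1}\hat w_i,$$
where $\hat w_i=w(\hat q_i)$ for $i\ge0$ and $\hat w_i=0$ otherwise. Let $\hat q_j$ be the largest abscissa of the path at height $\min(\hat G_j,G_J)$. By induction, both new sequences are nondecreasing, $\hat G_j\ge G_j$, and $\hat q_j\ge q_j$.

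The new points thus form an inscribed polygon with the same endpoints, so its score is at least the original one. Its $j$th vertical increment is at most $\hat G_j-\hat G_{j-1}=(\hat w_{j-1}-\hat w_{j-K-1})/K$. Hence its score is at most $U_{K,J}$. ∎

**Lemma A.6.** *We have $|U_{K,J}-V(J/K)|\le\sqrt{2w(1)/K}$ and $|V(\tau')-V(\tau)|\le\sqrt{w(1)|\tau'-\tau|}$.*

*Proof.* Given $q$, put $q_j=q(j/K)$. On the interval $((j-1)/K,\,j/K)$, the quantity $W(s)-W(s-1)$ differs from $w_{j-1}-w_{j-K-1}$ by at most
$$\varepsilon_j=(w_j-w_{j-1})+(w_{j-K}-w_{j-K-1}),\qquad \sum_j\varepsilon_j\le2w(1).$$
The integral of $\sqrt{q'}$ over this interval is at most $\sqrt{(q_j-q_{j-1})/K}$, with equality if $q$ is linear there. Also,
$$\sum_j\sqrt{\varepsilon_j(q_j-q_{j-1})/K}\le\sqrt{2w(1)/K}.$$
Discretizing a function gives one direction of the first claim. Interpolating a sequence linearly gives the other.

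The function $V$ is nondecreasing, since $q$ can be extended by a constant. An interval of length $\ell$ contributes at most $\sqrt{w(1)\ell}$ to (4), by Cauchy–Schwarz. This proves the second claim. ∎

**Lemma A.7.** *Let $\nabla_hf$ be the vector of forward difference quotients with step $h\in(0,1)$. Then*
$$\mathbb E\sup_{\|x\|\le1}\big(\|\nabla f(x)\|+\|\nabla^2f(x)\|\big)\le C\sqrt d,\qquad \mathbb E\sup_{\|x\|\le1-h}\|\nabla_hf(x)-\nabla f(x)\|\le Ch\sqrt d.$$

*Proof.* We use the Sudakov–Fernique inequality [22]: of two centered separable Gaussian processes on the same index set, one with smaller increment variances has a smaller expected supremum. Comparison with a linear process shows that a process that is $C$-Lipschitz into $L^2$, on a subset of a product of three unit balls, has expected supremum at most $3C\sqrt d$.

Write $f(x)=\sum_p\sqrt{\xi_p}\langle\Xi_p,x^{\otimes p}\rangle$, where the tensors $\Xi_p$ have independent standard Gaussian entries. Apply the bound, with $a,a'$ in the unit ball, to $\langle a,\nabla f(x)\rangle$, to $\langle a,\nabla^2f(x)a'\rangle$, and to
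$$h^{-1}\langle a,\nabla_hf(x)-\nabla f(x)\rangle=\int_0^1(1-s)\sum_ia_i\,\partial_{ii}f(x+she_i)\,ds.$$
In each case, the tensor paired with $\sqrt{\xi_p}\,\Xi_p$ is $Cp^3$-Lipschitz in the parameters. For the last process, this holds because the tensor in the integrand is a sum of $p(p-1)$ permutations of
$$\sum_ia_i\,e_i\otimes e_i\otimes(x+she_i)^{\otimes(p-2)},$$
whose summands lie in fixed orthogonal subspaces. Finally, $\sum_pp^6\xi_p<\infty$. ∎

## B Proof of the Guarantee for Algorithm 1

### Proof of Theorem 3.1

**Exact derivatives.** First let $g_j$ consist of the exact partial derivatives at $c_{j-1}$ in the coordinates $S_j$. Put $\omega_j=w_{j-1}-w_{j-K-1}$. This is positive because $q_0>0$ and $w$ is strictly increasing. For $a$ in the range of $P_j$, define
$$L_{j,a}=\langle a,\zeta_j\rangle=\partial_af(c_{j-1})-\partial_af(c_{j-K-1}),$$
where the second term is omitted if $j\le K$.

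The trajectory depends only on the vectors $\zeta_j$. We may therefore regard the algorithm as making only the linear queries $L_{j,a}$, for $a$ in an orthonormal basis of the range of $P_j$. We compute their prior covariances with the points and directions held fixed.

The vector $a$ is orthogonal to $c_0,\dots,c_{j-1}$. By (5), for $0\le i\le j-1$ and any $a'$,
$$\operatorname{Cov}\big(L_{j,a},\partial_{a'}f(c_i)\big)=\big(w_i-w_{\min(i,\,j-K-1)}\big)\langle a,a'\rangle.$$
This vanishes if $i\le j-K-1$, and also if $a'$ is supported on another group. So queries from different steps are orthogonal, and $\operatorname{Cov}(L_{j,a},L_{j,a'})=\omega_j\langle a,a'\rangle$. Given the past, it follows that $\zeta_j\sim\mathcal N(0,\omega_jP_j)$.

Similarly, $\operatorname{Cov}(L_{j,a},f(c_J))=\omega_j\langle a,c_J\rangle$. The posterior mean at the output is therefore exactly
$$\sum_j\langle\zeta_j,c_J\rangle=\sum_j\sqrt{q_j-q_{j-1}}\;\|\zeta_j\|.$$
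The rank of $P_j$ lies between $m-J$ and $m$, so $\|\zeta_j\|/\sqrt d\to\sqrt{\omega_j/K}$ in probability. By (2), $f(c_J)/\sqrt d$ converges in probability to the claimed sum.

**Noisy differences.** Run the actual algorithm on the same $f$, and mark its quantities with hats. Suppose that $\|\hat u_i-u_i\|\to0$ in probability for $i<j$. The same then holds for $\|\hat P_j-P_j\|$, and for $\|\hat c_i-c_i\|$ with $i<j$. By Lemma A.7, for $1\le i\le j$,
$$\|\hat g_i-g_i\|\le O_P(\sqrt d)\big(\|\hat c_{i-1}-c_{i-1}\|+h+\sigma/h\big)=o_P(\sqrt d),$$
and $\|g_i\|=O_P(\sqrt d)$. Hence $\|\hat\zeta_j-\zeta_j\|=o_P(\sqrt d)$. Since $\|\zeta_j\|/\sqrt d$ has a positive limit, $\|\hat u_j-u_j\|\to0$ in probability.

By induction and Lemma A.7, $f(\hat c_J)-f(c_J)=o_P(\sqrt d)$. Both values, divided by $\sqrt d$, are bounded in $L^2$ by (2). So both converge in $L^1$. ∎

The proof uses only that the noise variances are at most $\sigma^2$.

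## C Proofs of the Optimality Results

In this section $\eta>0$ is an auxiliary parameter. A family of random variables $Y_{d,\eta}$ is *negligible* if
$$\lim_{\eta\to0}\ \limsup_{d\to\infty}\ \mathbb E|Y_{d,\eta}|=0.$$
We write $\mathrm{negl}$ for such a term. Finite sums, square roots of absolute values, and products with bounded variables preserve negligibility.

**Lemma C.1.** *Fix $N$ and $\delta>0$. Consider transcripts with $T=O(d)$, random points $X$ of the unit ball, and deterministic times $0=t_0\le\dots\le t_N=T$ with $t_l-t_{l-1}\le\delta d$. Put*
$$b_t=\nabla\phi_t(X),\qquad G_l=\frac1d\sum_{t\le t_l}\|b_t\|^2.$$
*For each $\eta$ there are random $0\le q_0\le\dots\le q_N\le1$ with the following properties.*

*(i) The posterior mean satisfies*
$$\frac{\mu_T(X)}{\sqrt d}\le\sum_{l=1}^N\sqrt{(q_l-q_{l-1})(G_l-G_{l-1})}+C\sqrt\delta+\mathrm{negl}.$$

*(ii) If $s$ is deterministic and $\phi_1,\dots,\phi_s$ are $\mathcal F_{t_l}$-measurable, then*
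$$\sum_{t\le s}b_tb_t^\top\preceq w(q_l)I+R,$$
*where $R\succeq0$ and $\operatorname{Tr}R/d$ is negligible.*

*Proof.* Apply Lemma A.2 with $\mathcal A_l=\mathcal F_{t_l}$. Define
$$c_l=\mathbb E[X\mid\mathcal G_l],\qquad \lambda_l=\|\operatorname{Cov}(X\mid\mathcal G_l)\|,\qquad \Delta_l=\|c_l-c_{l-1}\|^2,\qquad q_l=\max_{i\le l}\|c_i\|^2.$$
Let $B_l=\{t_{l-1}+1,\dots,t_l\}$ and $Z_l=\sum_{t\in B_l}z_t\phi_t$. Then $\mathbb E\|Z_l\|^2\le\delta d$. By the law of large numbers, $\|Z_l\|/\sqrt d\le\sqrt\delta+\mathrm{negl}$. By (6), $G_l\le C$.

*Step 1: the increments are nearly orthogonal to the current point.* We have
$$\|c_l\|^2=\|c_{l-1}\|^2+\Delta_l+\varepsilon_l,\qquad \varepsilon_l=2\langle c_{l-1},c_l-c_{l-1}\rangle.$$
Conditional Jensen gives $\mathbb E\varepsilon_l^2\le4\mathbb E\lambda_{l-1}\le4\eta$. Also $0\le q_l-\|c_l\|^2\le\sum_i|\varepsilon_i|$. Hence
$$\Delta_l=q_l-q_{l-1}+\mathrm{negl},\qquad \sum_l\Delta_l\le1+\mathrm{negl}. \tag{7}$$

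*Step 2: functions known at time $t_l$ hardly distinguish $X$ from $c_l$.* If $\phi$ is $\mathcal F_{t_l}$-measurable, Lemma A.1 gives
$$\mathbb E\big[\,|\phi(X)-\phi(c_l)|^2+\|\nabla\phi(X)-\nabla\phi(c_l)\|^2\mid\mathcal G_l\,\big]\le C\lambda_l\|\phi\|^2.$$
Take $\phi=Z_l$ and use Cauchy–Schwarz. Then take $\phi=\phi_t$ and sum over $t\le s$, with $s$ as in (ii). This gives
$$\mathbb E|Z_l(X)-Z_l(c_l)|\le C\sqrt{\eta\delta d},\qquad \mathbb E\sum_{t\le s}\|b_t-\nabla\phi_t(c_l)\|^2\le C\eta T. \tag{8}$$

Let $D=\sum_{t\le s}\big(b_tb_t^\top-\nabla\phi_t(c_l)\nabla\phi_t(c_l)^\top\big)$. By Cauchy–Schwarz and (6), its nuclear norm is at most
$$C\sqrt d\,\Big(\sum_{t\le s}\|b_t-\nabla\phi_t(c_l)\|^2\Big)^{1/2}.$$
By (8), this is negligible after division by $d$. Applying (6) at $c_l$ proves (ii), with $R=D_++\xi''(1)c_lc_l^\top$, where $D_+$ is the positive part of $D$.

*Step 3: linearization.* By Lemma A.1,
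$$Z_l(c_l)\le Z_l(c_{l-1})+\|\nabla Z_l(c_{l-1})\|\sqrt{\Delta_l}+C\|Z_l\|\Delta_l. \tag{9}$$
The point $c_{l-1}$ may depend on future answers through the signs. However, it always equals one of at most $2^{\eta^{-2}}$ points of the ball that are $\mathcal F_{t_{l-1}}$-measurable, one for each value of the signs.

Apply Lemma A.3 to each of these points and add the bounds. Their number is bounded independently of $d$, so
$$\frac{Z_l(c_{l-1})}{\sqrt d}=\mathrm{negl},\qquad \frac{\|\nabla Z_l(c_{l-1})\|}{\sqrt d}=\Big(\frac1d\sum_{t\in B_l}\|\nabla\phi_t(c_{l-1})\|^2\Big)^{1/2}+\mathrm{negl}.$$
In the last expression, replacing $c_{l-1}$ by $c_l$ costs at most $C\sqrt{\delta\Delta_l}$, by Lemma A.1. Replacing $c_l$ by $X$ has negligible cost, by (8) with $s=t_l$. Substituting in (9), and using the first bound in (8), we obtain
$$\frac{Z_l(X)}{\sqrt d}\le\sqrt{\Delta_l(G_l-G_{l-1})}+C\sqrt\delta\,\Delta_l+\mathrm{negl}.$$
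Summing over $l$ and using (7) proves (i). ∎

### Proof of Theorem 3.2

By (2), it suffices to prove the statements for $\mu_T(X)$ in place of $f(X)$. Under (D), we prove them for every transcript and every random point $X$ of the ball.

**Case (D), sequential.** Fix $K$ and let $J=\lfloor\tau K\rfloor+1$. For large $d$, split the queries into $J$ blocks of length at most $r=\lceil d/K\rceil$. Apply Lemma C.1 with $N=J$ and $\delta=2/K$.

Part (ii), with $l=j$ and $s=t_j$, lets us use Lemma A.4 with $\theta_j=w_j$. Therefore
$$G_j\le\frac1K\sum_{i=\max(1,j-K+1)}^jw_i+\mathrm{negl}\le\frac1K\sum_{i=j-K}^{j-1}w_i+\frac{w(1)}K+\mathrm{negl}.$$
Part (i) and Lemmas A.5 and A.6 now give
$$\frac{\mu_T(X)}{\sqrt d}\le U_{K,J}+\frac C{\sqrt K}+\mathrm{negl}\le V(\tau)+\frac{C}{\sqrt K}+\mathrm{negl},$$
after increasing $C$. The left side does not depend on $\eta$ or $K$. Subtract $V(\tau)$ and take the expected positive part. Then let $d\to\infty$, $\eta\to0$ and $K\to\infty$, in that order.

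**Case (D), batched.** Fix $\delta>0$. Split each batch into $L$ blocks of length at most $\delta d$, with $L$ independent of $d$, and apply Lemma C.1. Write $\bar q_j=q_{jL}$ and $\bar G_j=G_{jL}$.

The functions $\phi_t$ in the first $j$ batches are measurable at time $t_{(j-1)L}$. So Lemma A.4 applies to the batches, with
$$\theta_j=w(\bar q_{j-1}),\qquad r=\max\{\min(n,d),\lceil d/K\rceil\}.$$
Since $r/d\to1/K$, the sequences $\bar q$ and $\bar G$ satisfy the hypothesis of Lemma A.5 with a negligible $\varepsilon$. In part (i), merge the blocks of each batch by Cauchy–Schwarz. This yields
$$\frac{\mu_T(X)}{\sqrt d}\le U_{K,J}+C\sqrt\delta+\mathrm{negl}.$$
We conclude as before, letting $\delta\to0$ last.

**Case (RBF).** Let $v^*$ denote $V(\tau)$ or $U_{K,J}$, as appropriate. We show that little is gained before the output has been located within a bounded ball. The remaining queries are then covered by case (D).

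Fix $\delta>0$. Split the queries into a fixed number $N$ of blocks of length at most $\delta d$, and define $t_l$ and $Z_l$ as before. Let $\nu_l$ be the conditional law of $X$ given $\mathcal F_{t_l}$.

Fix an integer $M$ and a radius $\varrho$. For each $l$, draw independent points $X_{l,1},\dots,X_{l,M}$ from $\nu_l$. We do this with fresh random seeds, which we add to $\mathcal F_0$. The points are then $\mathcal F_{t_l}$-measurable, and $\nu_l$ is unchanged.

Let $O_l$ be the set of points farther than $\varrho$ from all $X_{l,a}$. Let $l^*$ be the first $l\ge1$ with $X\notin O_l$. It exists because $X_{N,a}=X$. We split $\mu_T(X)=\sum_lZ_l(X)$ at $l^*$.

*Blocks before $l^*$.* Consider the operator on $\mathcal H$ given by
$$A_l=\int_{O_l}k(x,\cdot)\otimes k(x,\cdot)\,\nu_l(dx).$$
Let $p(x)$ be the $\nu_l$-mass of the closed ball of radius $\varrho$ around $x$. Bounding the operator norm by the Hilbert–Schmidt norm gives
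$$\mathbb E\|A_l\|^2\le\mathbb E\iint\mathbf 1_{O_l}(x)\,k(x,x')^2\,\nu_l(dx)\,\nu_l(dx')\le e^{-\varrho^2}+\mathbb E\int p(1-p)^M\,d\nu_l\le e^{-\varrho^2}+\frac1M.$$
Moreover, $\mathbb E[\mathbf 1_{O_l}(X)Z_l(X)^2\mid\mathcal F_{t_l}]\le\|A_l\|\,\|Z_l\|^2$. By Cauchy–Schwarz,
$$\mathbb E\sum_{l<l^*}|Z_l(X)|\le N\sqrt{\delta d}\,\big(e^{-\varrho^2}+1/M\big)^{1/4}.$$

*Block $l^*$.* We have $\mathbb E|Z_{l^*}(X)|\le\mathbb E\max_l\|Z_l\|\le\sqrt{\delta d}+o(\sqrt d)$.

*Blocks after $l^*$.* Fix $l$, $a$, and $\rho\in\{\delta,2\delta,\dots,\lceil\varrho/\delta\rceil\delta\}$. Let $\Theta$ be the unit vector from $X_{l,a}$ toward $X$, chosen arbitrarily if the points coincide.

Apply the isometry (1), with $x_0=X_{l,a}$, to the functions $\phi_t$ with $t>t_l$. Taking $\mathcal F_{t_l}$ as the initial $\sigma$-algebra, we obtain a transcript for $\xi_\rho$. We pad it with zero queries to restore the original budget and batch sizes. The limiting value for $\xi_\rho$ is at most $v^*$, and the prefactor in (1) equals one at $\Theta$. Case (D) therefore gives
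$$\mathbb E\Big(\frac1{\sqrt d}\sum_{t>t_l}z_t\phi_t(X_{l,a}+\rho\Theta)-v^*\Big)_+\to0.$$

The number of triples $(l,a,\rho)$ does not depend on $d$, so the same holds for the maximum over them. For at least one triple with $l=l^*$, the point $X_{l,a}+\rho\Theta$ lies within $\delta$ of $X$. Since $\|k(x,\cdot)-k(x',\cdot)\|\le\|x-x'\|$, replacing this point by $X$ changes the sum by at most $\delta(\sum_tz_t^2)^{1/2}$.

Combining the three parts,
$$\limsup_{d}\ \mathbb E\Big(\frac{\mu_T(X)}{\sqrt d}-v^*\Big)_+\le N\sqrt\delta\Big(e^{-\varrho^2}+\frac1M\Big)^{1/4}+\sqrt\delta+\delta\limsup_d\sqrt{T/d}.$$
Let $M,\varrho\to\infty$, and then $\delta\to0$. ∎

### Proof of Theorem 3.3

Theorem 3.2 gives all the upper bounds. For the first-order oracle, note that one call is a batch of $d+1$ linear queries.

For the lower bounds under (D), strictly increasing schedules in $(0,1)$ approach the supremum in (3), by continuity. Apply Theorem 3.1 with $h=\sqrt{\sigma_d}+1/d$.

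* In the batched model, take $m=\min\{n-1,\lfloor(d-1)/K\rfloor\}$.
* In the sequential model, take $m=\lfloor(d-1)/K\rfloor$ and $J=\lceil\tau K\rceil-1$. Then $J(m+1)\le T$ for large $d$. By Lemma A.6, $U_{K,J}\to V(\tau)$ as $K\to\infty$.
* For the first-order oracle, use the exact-derivative version from Appendix B with $K=1$.

Under (RBF), run the algorithm on $\tilde f$ from (1) with $x_0=0$. The prefactor is at most one, so the noise variance does not increase. At the output,
$$f(\rho c_J)=e^{\rho^2(1-q_J)/2}\tilde f(c_J),$$
and this deterministic factor is at least one. Taking the supremum over $\rho$ completes the proof. ∎

## D Examples

### Proof of Corollary 4.1

Put $Q=e^q$, with $Q(s)=0$ for $s<0$. Then
$$V(\tau)=\sup_Q\mathcal I(Q),\qquad \mathcal I(Q)=\int_0^\tau\sqrt{Q'(s)\Big(1-\frac{Q(s-1)}{Q(s)}\Big)}\,ds,$$
where $Q:[0,\tau]\to(0,1]$ is nondecreasing and absolutely continuous. We may allow $Q(0)=0$, by applying Fatou's lemma to $(Q+\varepsilon)/(1+\varepsilon)$.

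**Part 1.** We have $\mathcal I(Q)\le\int\sqrt{Q'}\le\sqrt\tau$. When $\tau\le1$, equality holds for $Q(s)=s/\tau$.

Suppose that $\tau>1$ and $\mathcal I(Q_i)\to\sqrt\tau$. Then
$$\int\big(\sqrt{Q_i'}-\tau^{-1/2}\big)^2\le2-2\tau^{-1/2}\int\sqrt{Q_i'}\to0.$$
Since $0\le Q_i\le1$, it follows that $Q_i(s)\to s/\tau$. Cauchy–Schwarz and dominated convergence give
$$\limsup_i\mathcal I(Q_i)^2\le\lim_i\int_0^\tau\Big(1-\frac{Q_i(s-1)}{Q_i(s)}\Big)ds=1+\log\tau<\tau,$$
which is a contradiction.

For $T\le d$, (2) gives $\mathrm{OPT}_d(T)\le\sqrt T$. For the matching lower bound, restrict $f$ to $T$ coordinates and apply Theorem 3.3 with $\tau=1$.

**Part 2, upper bounds.** Define $\alpha_0=\beta_0=0$ and
$$\alpha_{m+1}=e^{\alpha_m-1},\qquad \beta_{m+1}=\frac{1+\beta_m^2}2.$$
Both sequences increase to one. For either, the gap $\gamma_m$ to one satisfies $\gamma_{m+1}=\gamma_m-\gamma_m^2/2+O(\gamma_m^3)$. So $1/\gamma_{m+1}-1/\gamma_m\to1/2$, and $\gamma_m\sim2/m$.

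For $0=a_{-1}<a_0\le a_1\le\cdots$, we have
$$\sum_{j=1}^ma_{j-1}\log\frac{a_j}{a_{j-1}}\le\alpha_ma_m,\qquad \sum_{j=0}^{m-1}\frac{a_j^2-a_{j-1}^2}{2a_j}\le\beta_ma_{m-1}. \tag{10}$$
These follow by induction from
$$x(\alpha-\log x)\le e^{\alpha-1},\qquad \beta x+\frac{1-x^2}2\le\frac{1+\beta^2}2,$$
with $x$ the ratio of two consecutive terms.

Put $a=\sqrt Q$. Apply Cauchy–Schwarz, and then apply the second bound in (10) along each progression $s,s+1,\dots$ with $s\in(0,1)$. This gives
$$\mathcal I(Q)^2\le\Big(\int_0^\tau2a'\Big)\int_0^\tau\frac{a(s)^2-a(s-1)^2}{a(s)}\,ds\le4\beta_{\lceil\tau\rceil}.$$
Hence $V(\tau)\le2-(2+o(1))/\tau$.

For $K=1$ and $a_j=e^{q_j/2}$, the $j$th term of (3) is
$$2\Big(a_{j-1}\log\frac{a_j}{a_{j-1}}\Big)^{1/2}\Big(\frac{a_{j-1}^2-a_{j-2}^2}{2a_{j-1}}\Big)^{1/2}.$$
Cauchy–Schwarz and (10) give $U_{1,J}\le2\sqrt{\alpha_J\beta_J}=2-(4+o(1))/J$.

**Part 2, lower bounds.** Let $v$ be smooth on $[0,1]$, with $v(0)=0$, $v(1)=1$ and $v'>0$. Put
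$$P=v^4,\qquad \kappa(v)=2\int_0^1v'^2+v'(1).$$
We can make $\kappa(v)$ arbitrarily close to $2$, by taking $v'$ close to one except on a short final interval where it falls nearly to zero. The constants below may depend on $v$.

Let $h=1/\tau$ and $Q(s)=P(hs)$. For $u\ge2h$, Taylor's theorem gives
$$\sqrt{\frac{P'(u)}{P(u)}\cdot\frac{P(u)-P(u-h)}h}=\frac{P'}{\sqrt P}-\frac h4\,\frac{P''}{\sqrt P}+O\Big(\frac{h^2}u\Big).$$
The two main terms contribute $O(h^2)$ on $[0,2h]$. Also,
$$\int_0^1\frac{P'}{\sqrt P}=2,\qquad \int_0^1\frac{P''}{\sqrt P}=\int_0^1(12v'^2+4vv'')=4\kappa(v).$$
Therefore $V(\tau)\ge2-\kappa(v)/\tau+o(1/\tau)$.

Now let $h=1/J$, $q_j=\log P(jh)$ for $j\ge1$, and $q_0=q_1$. For $u=(j-1)h\ge2h$, the $j$th term of (3) with $K=1$ is
$$\sqrt{\big(\log P(u+h)-\log P(u)\big)\big(P(u)-P(u-h)\big)}=4h\,vv'-4h^2v'^2+O\Big(\frac{h^3}u\Big).$$
Summing over $u=2h,\dots,1-h$ by the trapezoidal rule gives
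$$U_{1,J}\ge2-2hv'(1)-4h\int_0^1v'^2+o(h)=2-\frac{2\kappa(v)}J+o(1/J).$$
Letting $\kappa(v)\downarrow2$ proves both lower bounds. ∎
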